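\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{One Chance in $P$:\\ A Short Proof of the Scorelet Law for Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models begin to copy their training data after a time proportional to the number $P$ of examples. Favero, Sclocchi and Wyart account for this with a kernel computation: at noise level $\sigma$, the localized pieces of the empirical score, called scorelets, have Rayleigh quotient asymptotic to $C\sigma^\nu/P$, where $\nu$ measures the regularity of the kernel. We give a shorter proof of their result, with the same constant and error terms. It rests on one identity. Outside a rare event, a scorelet evaluated at a noisy sample equals $\sigma$, times a Bernoulli variable of mean $1/P$, times an independent centered variable. Both the numerator and the denominator of the quotient can be read off from this product. We also show that $C>0$, which was previously assumed, and we turn the predicted memorization time $P/\sigma^\nu$ into a lower bound for the training dynamics.
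\end{abstract}

\section{Introduction}

Diffusion models \citep{sohl,ho} generate data by removing noise step by step, guided by a learned \textit{score function}. The exact minimizer of their training loss is the score of the noised training set, and a model that reaches it returns its own training examples. This \textit{memorization} occurs in deployed systems and can expose private data \citep{carlini}. It is also slow: experiments place its onset at a training time $\tau_{\rm mem}$ proportional to the dataset size $P$, which leaves room for early stopping \citep{favero,bonnaire}.

The main theoretical result of \citet{favero} explains this delay for isotropic kernels. It computes the Rayleigh quotient of the kernel operator on \textit{scorelets}, test functions that imitate the empirical score near one training point (their Proposition~1, stated formally as their Proposition~2). We call this result the \textit{scorelet law}. Their proof, the only one we know, expands a single and a double integral over the components of a Gaussian mixture and treats each expansion separately. Here we simplify the scorelet once, before any integral is taken. The paper makes three contributions.

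\begin{itemize}
\item We derive the whole scorelet law from one factorization of a random variable. The only tail estimate is that of a one-dimensional Gaussian. The argument also makes the exponential rate and the dependence of the errors on $P$ explicit (Appendix~\ref{app:quotient}).
\item We remove the hypothesis that the leading constant is positive. A reflection shows that it holds for every admissible cutoff (Appendix~\ref{app:sign}).
\item As a complement, we use the same representation of noisy samples to prove $\tau_{\rm mem}\gtrsim P/\sigma^\nu$ for kernel gradient flow on independent data (Appendix~\ref{app:time}).
\end{itemize}

The first item is a complete proof of the original statement and does not depend on the other two.

\section{Noisy Samples and the Kernel Operator}
\label{sec:setup}

Take training points $x_1,\dots,x_P\in\mathbb R^d$. A noisy training sample at level $\sigma$ is
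\begin{equation}
\label{eq:sample}
X=x_J+\sigma Z,
\end{equation}
where the label $J$ is uniform on $\{1,\dots,P\}$ and $Z\sim\mathcal N(0,I_d)$ is independent of $J$. The law of $X$ is the Gaussian mixture $p_\sigma$, and $\nabla\log p_\sigma$ is the \textit{empirical score}. Throughout, $(J',Z')$ is an independent copy of $(J,Z)$ and $X'=x_{J'}+\sigma Z'$.

\paragraph{Kernels}
Let $K(x,y)=\kappa(\|x-y\|)$, where $\kappa$ is measurable and, for some $C_K,\nu,\eta>0$,
\begin{equation}
\label{eq:kernel}
\kappa(r)=\kappa(0)-C_Kr^\nu+O(r^{\nu+\eta})\qquad(r\to0).
\end{equation}
The kernel operator is $T_Kf(x)=\int K(x,y)f(y)\,dp_\sigma(y)$. Norms and inner products of functions are those of $L_2(p_\sigma)$, so
\begin{equation}
\label{eq:moments}
\|f\|^2=\E\big[f(X)^2\big],\qquad \langle f,T_Kf\rangle=\E\big[f(X)f(X')K(X,X')\big].
\end{equation}
Gradient flow fits an eigenfunction with eigenvalue $\lambda$ in a time of order $1/\lambda$. A small ratio $\langle f,T_Kf\rangle/\|f\|^2$ therefore signals that $f$ contains slow modes.

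\section{Theoretical Analysis: One Identity Behind the Spectral Scale}
\label{sec:theory}

\paragraph{The scorelet law}
Given a unit vector $u$ and a compactly supported cutoff $R\ge0$, set
\begin{equation}
\label{eq:scorelet}
\psi(z)=u^\top z\,R(\|z\|),\qquad
\phi_{i,u}(x)=\sigma\,\psi\Big(\frac{x-x_i}{\sigma}\Big),\qquad
\mathcal R_{i,u}=\frac{\langle\phi_{i,u},T_K\phi_{i,u}\rangle}{\|\phi_{i,u}\|^2}.
\end{equation}
The function $\phi_{i,u}$ is the scorelet of \citet{favero} at $x_i$, and their result reads as follows.

\begin{proposition}[informal, see Proposition~\ref{prop:main}]
\label{prop:informal}
If the noise is small compared with the spacing of the training points, then
\[
\mathcal R_{i,u}=C\,\frac{\sigma^\nu}{P}+O\Big(\frac{\sigma^{\nu+\eta}}{P}\Big)
\]
for all $i$ and $u$, where $C>0$ depends only on the kernel, the cutoff and the dimension.
\end{proposition}

\paragraph{Factorization}
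A sample drawn around another training point almost never reaches the support of $\phi_{i,u}$. Hence, outside an event of exponentially small probability,
\[
\phi_{i,u}(X)=\sigma\cdot\mathbf 1\{J=i\}\cdot\psi(Z).
\]
The noise level appears only in the first factor and the dataset size only in the second. The third factor is centered and independent of the second. In \eqref{eq:moments}, the norm needs one label to equal $i$, which has probability $1/P$. The quadratic form needs two, which has probability $1/P^2$. The two samples then differ by $\sigma(Z-Z')$, so the kernel supplies the factor $\sigma^\nu$.

\paragraph{Comparison with the original proof}
The original argument is already elementary. It splits the norm into $P$ integrals and the quadratic form into $P^2$ double integrals. In each sum it isolates the dominant term, changes variables, and argues that the remaining terms are exponentially small. The factorization replaces both splittings, both changes of variables and both remainder arguments, and no Gaussian density is ever written down. We retain one step from \citet{favero}: the constant $\kappa(0)$ in \eqref{eq:kernel} drops out because $\psi$ is odd.

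\paragraph{From spectral scale to training time}
The scorelet law concerns one direction at a time, whereas the empirical score combines scorelets at all $P$ points, and $T_K$ couples them. \citet{favero} accordingly treat $1/\mathcal R_{i,u}$ as a proxy for the learning time. For independent training points the coupling can be handled through the labels. Once the population score is subtracted, pairs with $J\ne J'$ contribute exactly zero on average, and the event $J=J'$ has probability $1/P$.

\begin{proposition}[informal, see Proposition~\ref{prop:time}]
Suppose that $K$ is positive semidefinite, the data are i.i.d., and the population score has mean square bounded uniformly in $\sigma$. By time $\tau$, kernel gradient flow removes on average a fraction $O(\sigma^2+\tau\sigma^\nu/P)$ of the denoising training loss.
\end{proposition}

\section{Related work}

\paragraph{Timescales of memorization}
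\citet{bonnaire} obtain a memorization time linear in $P$ for random features in high dimension. \citet{latourelle} and \citet{urfin} analyze inner-product kernels as $d$ and $P$ grow together, through the kernel operator and the Gram matrix respectively. These works describe much more of the spectrum or the risk. Their regime differs from that of the scorelet law, which holds for any fixed configuration in any dimension.

\paragraph{Early stopping for kernels}
Appendix~\ref{app:time} follows the classical bias--variance analysis of early stopping \citep{yao,raskutti}. Related guarantees for score estimation appear in \citet{li} and \citet{han}, and \citet{zhang} study kernel regression with several noisy copies of each example. Our computation tracks the factor $\sigma^\nu$ that averaging over the noise produces in the variance term.

\paragraph{Probabilistic tools}
Representing a mixture by a random label, and comparing expectations of variables that rarely differ, are textbook coupling devices \citep{lindvall}. The reflection in Appendix~\ref{app:sign} is the two-point comparison used in symmetrization \citep{baernstein}. For $0<\nu<2$, the same sign also follows from the positivity of the energy distance \citep{szekely}.

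\section{Conclusion}

The scale $\sigma^\nu/P$ can be read from a pair of noisy samples: they share a training point with probability $1/P$, and they then lie at a distance of order $\sigma$. This observation proves the scorelet law and also bounds the time needed to fit the empirical score from below. The results concern a fixed kernel at a fixed noise level. We do not prove a matching upper bound on that time.

\appendix

\section{Proof of the scorelet law}

\paragraph{Setting}
We use the notation \eqref{eq:sample}--\eqref{eq:scorelet}. The training points are deterministic and distinct, with $\Delta=\min_{j\ne k}\|x_j-x_k\|$. The cutoff $R\ge0$ is bounded, measurable, supported in $[0,\rho]$ and positive near $0$. This covers the smooth cutoffs of \citet{favero}. Fix $\sigma_0\in(0,1]$ so that the remainder bound in \eqref{eq:kernel} holds on $[0,2\rho\sigma_0]$, and define
\[
\gamma=\E\big[\psi(Z)^2\big]>0,\qquad
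\beta=-\E\big[\psi(Z)\psi(Z')\|Z-Z'\|^\nu\big],\qquad
\varepsilon=e^{-\Delta^2/(8\sigma^2)}.
\]
Since the law of $Z$ is rotation invariant, $\gamma$ and $\beta$ do not depend on $u$. They are the constants $\gamma_{d,R}$ and $\beta_{d,\nu,R}$ of \citet{favero}.

\subsection{The Rayleigh quotient}
\label{app:quotient}

\begin{proposition}
\label{prop:main}
Let $\sigma\le\min\{\sigma_0,\Delta/(2\rho)\}$. For every index $i$ and unit vector $u$,
\begin{align}
\|\phi_{i,u}\|^2&=\gamma\,\frac{\sigma^2}{P}+O(\sigma^2\varepsilon),\label{eq:norm}\\
\langle\phi_{i,u},T_K\phi_{i,u}\rangle&=C_K\beta\,\frac{\sigma^{2+\nu}}{P^2}+O\Big(\frac{\sigma^{2+\nu+\eta}}{P^2}\Big)+O(\sigma^2\varepsilon),\label{eq:form}\\
\mathcal R_{i,u}&=\frac{C_K\beta}{\gamma}\,\frac{\sigma^\nu}{P}+O\Big(\frac{\sigma^{\nu+\eta}}{P}\Big)+O(P\varepsilon).\label{eq:quotient}
\end{align}
The implied constants depend only on $d$, $R$ and $\kappa$.
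\end{proposition}

\begin{proof}
Write $\phi=\phi_{i,u}$. With probability at least $1-\varepsilon$,
\begin{equation}
\label{eq:key}
\phi(X)=\sigma\,\mathbf 1\{J=i\}\,\psi(Z).
\end{equation}
Indeed, when $J=i$ this is the definition of $\phi$. When $J=j\ne i$, it can fail only if $\|X-x_i\|\le\rho\sigma\le\Delta/2$. The component of $Z$ along $x_i-x_j$, a standard normal variable, must then be at least $\Delta/(2\sigma)$, and this has probability at most $\varepsilon$.

Substitute \eqref{eq:key}, and its copy for $X'$, into \eqref{eq:moments}. Both sides of \eqref{eq:key} are $O(\sigma)$ and vanish unless $\|X-x_i\|\le\rho\sigma$, and $K$ is bounded on pairs of such points. The substitution therefore costs $O(\sigma^2\varepsilon)$. Since labels and noises are independent, we obtain \eqref{eq:norm} and
\[
\langle\phi,T_K\phi\rangle=\frac{\sigma^2}{P^2}\,\E\big[\psi(Z)\psi(Z')\,\kappa(\sigma\|Z-Z'\|)\big]+O(\sigma^2\varepsilon).
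\]
The three terms of \eqref{eq:kernel} contribute to this expectation $\kappa(0)(\E\psi(Z))^2=0$, $C_K\beta\sigma^\nu$ and $O(\sigma^{\nu+\eta})$, which proves \eqref{eq:form}. For \eqref{eq:quotient}, subtract $C_K\beta\sigma^\nu/(\gamma P)$ times \eqref{eq:norm} from \eqref{eq:form} and divide by $\|\phi\|^2$, to which the event $J=i$ alone contributes $\gamma\sigma^2/P$.
\end{proof}

For a fixed configuration, each of the three last error terms is $O(e^{-c/\sigma^2})$ with $c=\Delta^2/8$. Thus \eqref{eq:norm}--\eqref{eq:quotient} give all three assertions of \citet[Proposition~2]{favero}. Once $P^2\varepsilon\le\sigma^{\nu+\eta}$, the last term of \eqref{eq:quotient} is absorbed by the one before it. This gives the expansion of Proposition~\ref{prop:informal}, uniformly in the configuration.

\subsection{The sign of the constant}
\label{app:sign}

\citet{favero} assume that the cutoff has been chosen to make $\beta$ positive. No such choice is needed.

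\begin{proposition}
For every $\nu>0$ and every cutoff as above, $\beta>0$.
\end{proposition}

\begin{proof}
Let $Z^*=Z'-2(u^\top Z')u$. The pair $(Z,Z^*)$ has the law of $(Z,Z')$, and $\psi(Z^*)=-\psi(Z')$. Adding the two resulting expressions for $\beta$ gives
\[
2\beta=\E\Big[\psi(Z)\psi(Z')\big(\|Z-Z^*\|^\nu-\|Z-Z'\|^\nu\big)\Big].
\]
Now $\|Z-Z^*\|^2-\|Z-Z'\|^2=4(u^\top Z)(u^\top Z')$, which has the sign of $\psi(Z)\psi(Z')$ whenever that product is nonzero. The integrand is therefore positive on this event, which has positive probability, and zero elsewhere.
\end{proof}

\section{A lower bound on the memorization time}
\label{app:time}

\paragraph{Setting}
Now let the training set $S=(x_1,\dots,x_P)$ be i.i.d.\ with law $\bar q$, independent of the labels and noises, and put $\bar p_\sigma=\bar q*\mathcal N(0,\sigma^2I_d)$. For a unit vector $u$, define
\[
h=u^\top\nabla\log p_\sigma,\qquad \bar h=u^\top\nabla\log\bar p_\sigma,\qquad \xi=h-\bar h,\qquad F_\sigma=\int\bar h^2\,d\bar p_\sigma.
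\]
Differentiating the Gaussian convolutions gives Tweedie's formula \citep{efron}:
\begin{equation}
\label{eq:tweedie}
\sigma h(X)=-\E[u^\top Z\mid X,S],\qquad \sigma\bar h(X)=-\E[u^\top Z\mid X].
\end{equation}
In particular, $h(X)$ and $\bar h(X)$ have finite second moments.

Assume that $K$ is positive semidefinite. Then $|\kappa|\le\kappa(0)$, so by \eqref{eq:kernel} there is a constant $\Lambda$ with $|\kappa(r)-\kappa(0)|\le\Lambda r^\nu$ for all $r\ge0$. Set
\[
A=\Lambda\,\E\big[|u^\top Z|\,|u^\top Z'|\,\|Z-Z'\|^\nu\big].
\]

\paragraph{Gradient flow and training loss}
The flow $\partial_\tau f_\tau=T_K(h-f_\tau)$ with $f_0=0$ satisfies $h-f_\tau=e^{-\tau T_K}h$. Its denoising training loss is
\[
L(\tau)=\E\big[(\sigma f_\tau(X)+u^\top Z)^2\mid S\big],\qquad L(0)=1.
\]

\begin{proposition}
\label{prop:time}
For all $P\ge1$, $\sigma>0$ and $\tau\ge0$,
\[
\E\big[1-L(\tau)\big]\le2\sigma^2F_\sigma+\frac{8\tau}{P}\big(A\sigma^\nu+\kappa(0)\sigma^2F_\sigma\big).
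\]
\end{proposition}

\begin{proof}
By \eqref{eq:tweedie}, $L(\tau)-\sigma^2\|h-f_\tau\|^2$ does not depend on $\tau$. The operator $M=\mathrm{Id}-e^{-2\tau T_K}$ satisfies $0\preceq M\preceq\mathrm{Id}$ and $M\preceq2\tau T_K$. Every nonnegative quadratic form obeys $Q(a+b)\le2Q(a)+2Q(b)$, so
\begin{equation}
\label{eq:drop}
1-L(\tau)=\sigma^2\langle h,Mh\rangle\le2\sigma^2\|\bar h\|^2+4\tau\sigma^2\langle\xi,T_K\xi\rangle.
\end{equation}
The first term on the right has mean $2\sigma^2F_\sigma$.

For the second, let $Y=u^\top Z+\sigma\bar h(X)$ and define $Y'$ likewise. By \eqref{eq:tweedie}, $\E[Y\mid X,S]=-\sigma\xi(X)$ and $\E[Y\mid X]=0$. The two samples are independent given $S$, so the first identity yields
\[
\sigma^2\,\E\langle\xi,T_K\xi\rangle=\E\big[YY'K(X,X')\big].
\]
Condition on the labels. If $J\ne J'$, the pairs $(X,Y)$ and $(X',Y')$ are independent and each keeps its unconditional law. The expectation then vanishes by the second identity. If $J=J'$, which has probability $1/P$, both samples are centered at one point $x\sim\bar q$. With the nonnegative form $Q(a)=\E[a(Z)a(Z')\kappa(\sigma\|Z-Z'\|)]$, this gives
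\[
\sigma^2\,\E\langle\xi,T_K\xi\rangle=\frac1P\,\E_{x\sim\bar q}\,Q(a+b_x),\qquad a(z)=u^\top z,\quad b_x(z)=\sigma\bar h(x+\sigma z).
\]
Since $a(Z)$ is centered, we may replace $\kappa$ by $\kappa-\kappa(0)$ in $Q(a)$, whence $Q(a)\le A\sigma^\nu$. Also $Q(b_x)\le\kappa(0)\,\E_Z[b_x(Z)^2]$, whose mean over $x$ is $\kappa(0)\sigma^2F_\sigma$. The last display is thus at most $2(A\sigma^\nu+\kappa(0)\sigma^2F_\sigma)/P$. Inserting this in \eqref{eq:drop} completes the proof.
\end{proof}

\paragraph{The memorization timescale}
Suppose that $F_\sigma\le F$ for all $\sigma\le1$, as holds for instance for nondegenerate Gaussian data. By \eqref{eq:tweedie}, any predictor chosen independently of $S$ has expected loss at least $1-F\sigma^2$. At low noise, halving the loss therefore requires fitting the particular sample, and we define $\tau_{\rm mem}=\inf\{\tau:L(\tau)\le1/2\}$.

Positive semidefiniteness forces $\nu\le2$. Indeed, the weights $1,-2,1$ at three equally spaced collinear points give $\kappa(0)-\kappa(2r)\le4(\kappa(0)-\kappa(r))$, and letting $r\to0$ gives $2^\nu\le4$. Hence $\sigma^2\le\sigma^\nu$ for $\sigma\le1$. By the equality in \eqref{eq:drop}, $1-L$ is nonnegative, continuous and nondecreasing. Markov's inequality and Proposition~\ref{prop:time} now give, for all $\delta>0$, $P\ge1$ and $\sigma\le1$,
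\[
\mathbb P\Big(\tau_{\rm mem}\le\delta\,\frac{P}{\sigma^\nu}\Big)\le4F\sigma^2+16\big(A+\kappa(0)F\big)\,\delta.
\]
This is the bound $\tau_{\rm mem}\gtrsim P/\sigma^\nu$, and it requires no separation between the training points.

\end{document}
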